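\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tnh}{th}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{\textbf{Optimal convergence radius of the inexact Newton method under a majorant condition in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inexact Newton method, under a majorant condition, for finding a zero of a vector field or of a section of a vector bundle on a complete Riemannian manifold. We obtain a convergence radius that involves neither the injectivity radius nor the geodesic spreading constant, which answers a question of Bittencourt and Ferreira. The manifold enters only through a lower bound for the radial curvature near the zero. Under a mild convexity assumption on the majorant function, we find the exact curvature threshold up to which our radius equals the optimal Euclidean one, and we prove that for sections it is the best possible radius for every curvature bound. For vector fields it is the best possible up to the threshold, and asymptotically the best possible as the curvature bound tends to $-\infty$. In particular, the curvature cannot be removed from the result.

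\medskip
\noindent{\bf Keywords:} inexact Newton method, majorant condition, optimal convergence radius, radial curvature, Riemannian manifold.
\end{abstract}

\section{Introduction}\label{sec:int}

A local theorem on Newton's method specifies how close to a regular zero the iteration has to start. In Banach spaces the sharp answer is known. The optimal radius is $2/(3L)$ under an affine invariant Lipschitz condition \cite{TW}, and it has also been determined under general majorant conditions \cite{F,XW}.

In large problems the Newton equation is solved only up to a relative error. The local theory of the resulting inexact method goes back to Dembo, Eisenstat and Steihaug \cite{DES}. Its affine invariant form is due to Ypma \cite{Y}, and majorant conditions are treated in \cite{FG}.

On Riemannian manifolds, Kantorovich's theorem was proved in \cite{FSv}, and convergence balls around a zero $p_*$ of a vector field were obtained in \cite{DPM,FS,LW06}. The work closest to ours is that of Bittencourt and Ferreira \cite{BF}, who extended the majorant analysis of Ferreira and Silva \cite{FS} to inexact steps. Their radius is at most the injectivity radius $r_{p_*}$. Their radius, tolerance and rate also deteriorate with a constant $K_{p_*}\geq1$, introduced in \cite{DPM}, which is a Lipschitz bound for the exponential maps at scale $r_{p_*}$. In hyperbolic space $K_{p_*}=\infty$, so the theorem as stated gives no information there. They close their paper by asking for a radius independent of the injectivity radius. Estimates free of curvature were obtained, for sections of vector bundles, by Li and Wang \cite{LW08} and Wang \cite{JW}. These rest on Lipschitz conditions along broken geodesics, whereas the condition of \cite{BF,FS} concerns only the minimizing geodesics issuing from $p_*$. Later local results treat weaker smoothness \cite{FFY,WS} and generalized equations \cite{LSYZ}. As far as we know, the optimal radius under a given negative curvature bound has not been determined, even for the exact method.

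In this paper we keep the majorant condition of \cite{BF} and remove both $r_{p_*}$ and $K_{p_*}$. Earlier analyses bound the length of the error of a Newton step. We describe its direction as well, by a region of the complex plane, and then apply hinge comparison. The longest error is radial, and curvature does not amplify a radial error. As a result the full Euclidean radius survives a definite amount of negative curvature, which we compute exactly. For instance, Newton's method keeps the radius $2/(3L)$ whenever the curvature is at least $-3L^2$. Beyond the threshold our radius is smaller, and we show that it is still optimal for sections. For vector fields we prove optimality up to the threshold and in the limit of large negative curvature, but not in between. The comparison argument itself is classical, and was used for first order methods by Zhang and Sra \cite{ZS}.

Section~\ref{sec:not} contains the geometric tools, and Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:pre} studies the majorant function and relates it to the section. Convergence is proved in Section~\ref{sec:seq} and optimality in Section~\ref{sec:opt}. Section~\ref{sec:spec} treats two special cases, and Section~\ref{sec:fin} lists what remains open.

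\section{Notation and auxiliary results}\label{sec:not}

We use standard Riemannian geometry as in \cite{dC,P}. Throughout, $\M$ is a complete connected Riemannian manifold of dimension $n$, with distance $d$ and open balls $B_t(p)$. We let $E\to\M$ be a vector bundle of rank $n$ with a fibre metric and a compatible connection $\nabla$. A \emph{vector field} is a section of $E=T\M$ with the Levi-Civita connection. Parallel transport along a curve $\zeta$ from $\zeta(a)$ to $\zeta(b)$, in either bundle, is denoted by $P_{\zeta,a,b}$. A $C^1$ section $X$ has a covariant derivative $\nabla X(p):T_p\M\to E_p$, and
\begin{equation}\label{eq:ftc}
P_{\zeta,t,0}X(\zeta(t))=X(\zeta(0))+\int_0^tP_{\zeta,s,0}\nabla X(\zeta(s))\zeta'(s)\,ds .
\end{equation}
We write $\cond(A)=\|A\|\|A^{-1}\|$.

\begin{definition}
Let $c\geq0$. The \emph{radial curvature is at least $-c^2$ on $B_\kappa(p_*)$} if, for every minimizing geodesic $\zeta$ from $p_*$ to a point of this ball, all planes containing a velocity vector of $\zeta$ have sectional curvature at least $-c^2$.
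\end{definition}

By compactness, every ball of finite radius has this property for some $c$. Put
\[
\sh_c(t)=\frac{\sinh ct}{c},\qquad \tnh_c(t)=\frac{\tanh ct}{c},\qquad m_c(t)=\int_0^t\sh_c(s)\,ds=2\sh_c(t/2)^2,
\]
with $\sh_0(t)=\tnh_0(t)=t$. Note that $m_c''=c^2m_c+1$.

Let $\HH_c$ be the complete simply connected surface of curvature $-c^2$. Take $t>0$ and $z=\ell e^{i\alpha}\in\CC$, where $\ell=|z|$. We denote by $D_c(t,z)$ the third side of a triangle in $\HH_c$ in which sides $t$ and $\ell$ enclose the angle $\alpha$. The law of cosines reads
\begin{equation}\label{eq:cos}
m_c(D_c(t,z))=m_c(t-\ell)+\sh_c(t)\sh_c(\ell)(1-\cos\alpha).
\end{equation}
Thus $D_c(t,z)=|z-t|$ if $c=0$ or $z\geq0$, and $D_c(t,t\omega)=tD_{ct}(1,\omega)$. Subtracting $m_c(t)$ from \eqref{eq:cos} leaves $\cosh(ct)\sh_c(\ell)[\tnh_c(\ell/2)-\tnh_c(t)\cos\alpha]$. Hence, for $z\neq0$,
\begin{equation}\label{eq:sign}
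D_c(t,z)-t\quad\text{has the same sign as}\quad\frac{\tnh_c(\ell/2)}{\tnh_c(t)}-\cos\alpha .
\end{equation}

\begin{lemma}\label{le:D}
The following statements hold.
\begin{itemize}
\item[(i)] If $T\geq\max\{t,|z|\}$, then $D_c(t,z)\leq(\sh_c(T)/T)\,|z-t|$.
\item[(ii)] If $D_x(1,\omega)\geq1$ and $x'>x$, then $D_{x'}(1,\omega)\geq1$, with strict inequality if $0<|\omega|<2$.
\item[(iii)] If $\omega\notin\RR$, then $D_x(1,\omega)>1$ for all large $x$.
\end{itemize}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:cos} is at least $D_c(t,z)^2/2$. Since $\sh_c(s)/s$ is nondecreasing, the right side is at most $(\sh_c(T)/T)^2|z-t|^2/2$. This gives (i).

Item (ii) is trivial for $\omega=0$, and follows from \eqref{eq:sign} for $|\omega|\geq2$. For $0<|\omega|<2$ the quotient $\tanh(x|\omega|/2)/\tanh x$ is strictly increasing in $x$, because $x\,\partial_x\ln\tanh(ax)=2ax/\sinh(2ax)$ is strictly decreasing in $a$. So \eqref{eq:sign} applies again. For every $\omega\neq0$ the quotient tends to $1$ as $x\to\infty$, which gives (iii).
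\end{proof}

For a unit vector $v\in T_p\M$ define $\pi_v:T_p\M\to\CC$ by
\[
\pi_v(V)=\langle V,v\rangle+i\,\|V-\langle V,v\rangle v\| .
\]
This map is $1$-Lipschitz, and $|\pi_v(V)-x|=\|V-xv\|$ for all $x\in\RR$.

The next lemma is Toponogov's hinge comparison for radial curvature, see \cite{M,P}. We need it with a purely local hypothesis, so we include the usual proof by Calabi's support functions.

\begin{lemma}\label{le:hinge}
Suppose that the radial curvature is at least $-c^2$ on $B_\kappa(p_*)$. Let $0<t=d(p_*,p)<\kappa$, let $v$ be the initial unit velocity of a minimizing geodesic from $p$ to $p_*$, and let $S\in T_p\M$. If $D_c(t,\pi_v(S))\leq t$, then $d(p_*,\exp_pS)\leq D_c(t,\pi_v(S))$.
\end{lemma}
\begin{proof}
We may assume $S\neq0$. Write $\pi_v(S)=\ell e^{i\alpha}$, and for $s\in[0,\ell]$ set
\[
\gamma(s)=\exp_p(sS/\ell),\qquad y(s)=m_c(d(p_*,\gamma(s))),\qquad \bar y(s)=m_c(D_c(t,se^{i\alpha})).
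\]
By \eqref{eq:cos}, $\bar y''=c^2\bar y+1$ and $\bar y'(0)=-\sh_c(t)\cos\alpha$. In particular $\bar y$ is convex, so $\bar y\leq m_c(t)$ on $[0,\ell]$.

Suppose that $0<b=d(p_*,\gamma(s_0))<\kappa$, and let $\zeta:[0,b]\to\M$ be a minimizing geodesic from $p_*$ to $\gamma(s_0)$. Write $\gamma'(s_0)=a\zeta'(b)+V(b)$, with $V$ parallel and normal along $\zeta$, and put
\[
Y(\tau)=a\frac{\tau}{b}\,\zeta'(\tau)+\frac{\sh_c(\tau)}{\sh_c(b)}\,V(\tau).
\]
The curve $\tau\mapsto\exp_{\zeta(\tau)}((s-s_0)Y(\tau))$ joins $p_*$ to $\gamma(s)$. Let $l(s)$ be its length. The first and second variation formulas give $l'(s_0)=a$ and $l''(s_0)\leq(1-a^2)\sh_c'(b)/\sh_c(b)$. Hence $\tilde y=m_c\circ l$ is smooth near $s_0$ and satisfies
\begin{equation}\label{eq:supp}
\tilde y\geq y,\qquad\tilde y(s_0)=y(s_0),\qquad\tilde y''(s_0)\leq c^2y(s_0)+1 .
\end{equation}
If $b=0$, then \eqref{eq:supp} holds with $\tilde y(s)=m_c(s-s_0)$. At $s_0=0$ we use the given geodesic, for which $a=-\cos\alpha$. This shows that $g:=y-\bar y$ satisfies $g(0)=0$ and $g(s)\leq O(s^2)$.

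We claim that $g(s_1)\leq0$ whenever $\gamma([0,s_1])\subset B_\kappa(p_*)$. If not, take $c'>c$ and $\phi(s)=g(s_1)\sinh(c's)/\sinh(c's_1)$. The function $g-\phi$ vanishes at $0$ and $s_1$ and is negative for small $s>0$. It therefore has a negative minimum at some $s_0\in(0,s_1)$. Then $\tilde y-\bar y-\phi$ has a local minimum at $s_0$, and \eqref{eq:supp} gives $c'^2\phi(s_0)\leq c^2g(s_0)\leq c^2\phi(s_0)$. This contradicts $\phi(s_0)>0$.

Since $\bar y\leq m_c(t)$, the claim shows that $\gamma$ stays within distance $t$ of $p_*$ for as long as it stays in $B_\kappa(p_*)$. So it never leaves this ball, and we may take $s_1=\ell$.
\end{proof}

\section{Local analysis for the inexact Newton method}\label{sec:main}

Let $0<R\leq\infty$ and let $f:[0,R)\to\RR$ be continuously differentiable, with
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ strictly increasing.
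\end{itemize}
Fix $0\leq\vartheta<1$. Put $\nu:=\sup\{t\in[0,R):f'(t)<0\}$, and for $t\in(0,\nu)$ define $\eta(t):=f(t)/f'(t)-t$ and
\begin{align*}
\cN(t)&:=\Big\{w\in\CC:\ |w-t|\leq\int_0^t|w-t+s|\,df'(s)\Big\},\\
\cS(t)&:=\{uw:\ w\in\cN(t),\ u\in\CC,\ |u-1|\leq\vartheta\}.
\end{align*}
The integral is a Stieltjes integral. These sets will describe the exact and the inexact Newton steps at distance $t$ from the zero. For $c\geq0$ let
\[
\Phi_c(t):=\max_{z\in\cS(t)}D_c(t,z),\qquad
\rho_c:=\sup\{\delta\in(0,\nu):\ \Phi_c(t)<t\ \text{for all }t\in(0,\delta)\}.
\]
We shall see that $\Phi_0(t)=(1+\vartheta)\eta(t)+\vartheta t$, so $\rho_0$ is the usual Euclidean radius. Finally, let $\xi_\vartheta$ be the positive root of $(1+\vartheta)\sinh2\xi=4\xi$. For example, $\xi_0=1.088\ldots$

\begin{theorem}\label{th:main}
Let $X$ be a $C^1$ section of $E$ over an open set $\Omega\subseteq\M$, for instance a vector field. Let $0<\kappa\leq R$ and $B_\kappa(p_*)\subset\Omega$. Suppose that $X(p_*)=0$, that $\nabla X(p_*)$ is invertible, and that
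\begin{equation}\label{eq:maj}
\big\|\nabla X(p_*)^{-1}[P_{\zeta,1,0}\nabla X(p)-P_{\zeta,\tau,0}\nabla X(\zeta(\tau))P_{\zeta,1,\tau}]\big\|
\leq f'(d(p_*,p))-f'(\tau d(p_*,p))
\end{equation}
for $\tau\in[0,1]$, $p\in B_\kappa(p_*)$ and minimizing geodesics $\zeta:[0,1]\to\M$ from $p_*$ to $p$. Let the radial curvature be at least $-c^2$ on $B_\kappa(p_*)$, and put
\[
r:=\min\{\kappa,\rho_c\}.
\]
Then for every $p_0\in B_r(p_*)\setminus\{p_*\}$ the iteration
\begin{equation}\label{eq:it}
p_{k+1}=\exp_{p_k}(S_k),\qquad
\big\|\nabla X(p_k)^{-1}[X(p_k)+\nabla X(p_k)S_k]\big\|\leq\vartheta\big\|\nabla X(p_k)^{-1}X(p_k)\big\|
\end{equation}
is well defined for any choice of the steps, stays in $B_r(p_*)$ and converges to $p_*$. This point is the only zero of $X$ in $B_\sigma(p_*)$, where $\sigma:=\sup\{t\in(0,\kappa):f(t)<0\}$. The distances $t_k:=d(p_*,p_k)$ satisfy $t_{k+1}\leq qt_k$ with $q:=\sup_{0<t\leq t_0}\Phi_c(t)/t<1$ and, whenever $t_k>0$,
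\begin{equation}\label{eq:rate}
t_{k+1}\leq\Phi_c(t_k)\leq\frac{\sh_c(2t_k)}{2t_k}\Big[(1+\vartheta)\frac{\eta(t_k)}{t_k}+\vartheta\Big]t_k .
\end{equation}
The same conclusions hold if the test in \eqref{eq:it} is replaced by
\begin{equation}\label{eq:res}
\|X(p_k)+\nabla X(p_k)S_k\|\leq\theta\|X(p_k)\|,\qquad
0\leq\theta\cond(\nabla X(p_*))\leq\frac{\vartheta}{2/|f'(t_0)|-1}.
\end{equation}
Moreover, with the convention $\xi_\vartheta/0=\infty$,
\begin{equation}\label{eq:expl}
\min\{\rho_0,\ \xi_\vartheta/c\}\leq\rho_c\leq\rho_0 .
\end{equation}
\end{theorem}

\begin{remark}
The main theorem of \cite{BF} treats vector fields and the test \eqref{eq:res}. It requires $\vartheta<1/K_{p_*}$ and proves $t_{k+1}\leq K_{p_*}\Phi_0(t_k)$. Its radius is $\hat r=\min\{\kappa,\hat\rho,r_{p_*}\}$, where $\hat\rho$ is defined like $\rho_0$ with $K_{p_*}\Phi_0$ in place of $\Phi_0$. Thus $\hat\rho\leq\rho_0$, with strict inequality if $K_{p_*}>1$ and $\rho_0<R$.

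Theorem~\ref{th:main} admits every $\vartheta<1$, and \eqref{eq:rate} improves the asymptotic rate from $K_{p_*}\vartheta$ to $\vartheta$. We have $r\geq\hat r$ whenever $c\hat r\leq\xi_\vartheta$ or $\rho_c=\rho_0$. Since $c$ and $K_{p_*}$ are different geometric data, we do not claim $r\geq\hat r$ on every manifold. If $\vartheta=0$ and $f'$ is convex, then $\eta(t)=O(t^2)$ and \eqref{eq:rate} gives quadratic convergence.
\end{remark}

To state the optimality result we introduce the condition
\begin{itemize}
\item[{\bf h3)}] $x\mapsto f'(e^x)$ is strictly convex on $(-\infty,\ln R)$.
\end{itemize}
It holds whenever $f'$ is convex, and also for H\"older majorants. For $t\in(0,\nu)$ set
\begin{equation}\label{eq:beta}
I(t):=\int_0^t\frac{s\,df'(s)}{\eta(t)+s},\qquad
\beta(t):=\frac{\eta(t)|f'(t)|}{t|f'(t)|+(t+\eta(t))I(t)} .
\end{equation}
We say that the method \emph{fails at distance $t>0$} if some sequence satisfying \eqref{eq:it} has $d(p_*,p_k)=t$ for all $k$. For $\vartheta=0$ this is a statement about the exact Newton method.

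\begin{theorem}\label{th:opt}
Assume {\bf h1}, {\bf h2} and {\bf h3}. The examples below satisfy all hypotheses of Theorem~\ref{th:main} with the given $f$ and $c$.
\begin{itemize}
\item[(a)] Let $\rho_0<R$. Then $\rho_c=\rho_0$ if and only if
\begin{equation}\label{eq:thr}
\big(\vartheta+\beta(\rho_0)\big)\sh_c(2\rho_0)\leq2\rho_0 .
\end{equation}
For every $n$ there is a vector field on a ball of $\RR^n$, with $\kappa=R$, for which the method fails at distance $\rho_0$.
\item[(b)] Let $c\geq0$ and $\rho_c<R$. Then $\rho_c<\nu$. For all $t\in(\rho_c,\nu)$ and $\kappa\in(t,R)$ there is a smooth section of a plane bundle over $\HH_c$ for which the method fails at distance $t$.
\item[(c)] We have $\rho_c\to0$ as $c\to\infty$. For every $\delta>0$ and all sufficiently large $c$ there are a complete metric and a smooth vector field on $\RR^4$, with $\kappa=R$, $r_{p_*}=\infty$ and $\cond(\nabla X(p_*))=1$, for which the method fails at some distance $t\leq(1+\delta)\rho_c$.
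\end{itemize}
\end{theorem}

In what follows {\bf h1} and {\bf h2} are always in force, while {\bf h3} is used only where it is mentioned.

\section{Preliminary results}\label{sec:pre}

We first study the objects built from $f$, and then show that they control the steps of the method.

\subsection{The majorant function}

For $t\in(0,\nu)$, condition {\bf h1} and integration by parts give
\begin{equation}\label{eq:mom}
\int_0^tdf'(s)=1-|f'(t)|,\qquad\int_0^ts\,df'(s)=\eta(t)|f'(t)|,\qquad\int_0^t(\eta(t)+s)\,df'(s)=\eta(t).
\end{equation}
In particular $\eta(t)>0$. Condition {\bf h1} also gives $\eta(t)/t\to0$ as $t\to0$.

\begin{proposition}\label{pr:basic}
The function $\Phi_c$ is well defined and upper semicontinuous on $(0,\nu)$, and $\Phi_c(t)\geq\Phi_0(t)=(1+\vartheta)\eta(t)+\vartheta t$. Moreover,
\begin{equation}\label{eq:Phi}
\Phi_c(t)\leq\frac{\sh_c(2t)}{2t}\,\Phi_0(t),\qquad0<t<\rho_0 .
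\end{equation}
Consequently $\Phi_c(t)/t\to\vartheta$ as $t\to0$, and $0<\rho_c\leq\rho_0$. If $\rho_c<R$, then $\rho_c<\nu$ and $\Phi_c(\rho_c)\geq\rho_c$.
\end{proposition}
\begin{proof}
For $w\in\cN(t)$, the triangle inequality and \eqref{eq:mom} give
\[
|w-t|\leq(1-|f'(t)|)|w-t|+\eta(t)|f'(t)|,
\]
that is, $|w-t|\leq\eta(t)$. Also $t+\eta(t)\in\cN(t)$, by \eqref{eq:mom}. Hence $|z-t|\leq(1+\vartheta)\eta(t)+\vartheta t$ on $\cS(t)$, with equality at the positive number $z=(1+\vartheta)(t+\eta(t))$. This gives the formula for $\Phi_0$ and the inequality $\Phi_c\geq\Phi_0$.

The map $t\mapsto\cS(t)$ is locally bounded, and its graph is closed because $f'$ is continuous. So the maximum defining $\Phi_c$ exists and is upper semicontinuous. For $t<\rho_0$ we have $|z|<2t$ on $\cS(t)$, and Lemma~\ref{le:D}(i) gives \eqref{eq:Phi}. The limit and the inequalities $0<\rho_c\leq\rho_0$ follow.

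If $\nu<R$, then $f'(\nu)=0$ and $\eta(t)\to\infty$ as $t\to\nu$, so $\rho_0<\nu$. Therefore $\rho_c<R$ implies $\rho_c<\nu$ in all cases. If $\Phi_c(\rho_c)<\rho_c$, upper semicontinuity would give $\Phi_c(t)<t$ near $\rho_c$, contrary to the definition of $\rho_c$.
\end{proof}

The key estimate says that a long step must be nearly radial.

\begin{proposition}\label{pr:shape}
Let $t\in(0,\nu)$ and $\ell_+:=t+\Phi_0(t)$. Then $0<\beta(t)\leq\eta(t)/(t+\eta(t))$, and every $z=\ell e^{i\alpha}\in\cS(t)$ satisfies $0<\ell\leq\ell_+$ and
\[
1-\cos\alpha\leq(\vartheta+\beta(t))\,(1-\ell/\ell_+).
\]
\end{proposition}
\begin{proof}
We omit the argument $t$ from $\eta$, $I$, $\beta$ and $|f'|$. By \eqref{eq:mom}, $(t+\eta)I\geq\eta|f'|$, which gives the bound on $\beta$.

Let $z=uw$ as in the definition of $\cS(t)$, and put $x=w-t$. The Cauchy--Schwarz inequality and \eqref{eq:mom} give
\[
|x|^2\leq\eta\int_0^t\frac{|x+s|^2}{\eta+s}\,df'(s).
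\]
This inequality has the form $(|f'|+I)|x|^2-2\eta I\operatorname{Re}x\leq\text{const}$, and it is an equality for $x=\eta$. It therefore describes the disc with centre $x_0=\eta I/(|f'|+I)$ and radius $\eta-x_0$. With $w_0=t+x_0$, definition \eqref{eq:beta} turns this into
\[
|w-w_0|\leq\beta w_0,\qquad(1+\beta)w_0=t+\eta .
\]
The inequality $|z-w|\leq\vartheta|w|$ is equivalent to $|z-(1-\vartheta^2)w|\leq\vartheta|z|$, as one sees by squaring both. Hence
\[
|z-(1-\vartheta^2)w_0|\leq\vartheta\ell+(1-\vartheta^2)\beta w_0 .
\]
We have $\ell_+=(1+\vartheta)(1+\beta)w_0$. Put $\ell_-=(1-\vartheta)(1-\beta)w_0>0$. Squaring the last inequality and dividing by $1-\vartheta^2$, we obtain
\[
2\ell w_0(1-\cos\alpha)\leq(\ell_+-\ell)(\ell-\ell_-).
\]
Thus $\ell_-\leq\ell\leq\ell_+$. It remains to use $(\ell-\ell_-)/\ell\leq(\ell_+-\ell_-)/\ell_+=2(\vartheta+\beta)w_0/\ell_+$.
\end{proof}

\begin{corollary}\label{co:free}
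Let $t\in(0,\nu)$ satisfy $\Phi_0(t)\leq t$ and $(\vartheta+\beta(t))\sh_c(2t)\leq2t$. Then $\Phi_c(t)\leq t$, with strict inequality if $\Phi_0(t)<t$. As a consequence, \eqref{eq:expl} holds.
\end{corollary}
\begin{proof}
The function $\tnh_c$ is concave on $[0,\infty)$, and $\tnh_c'(t)/\tnh_c(t)=2/\sh_c(2t)$. For $\ell e^{i\alpha}\in\cS(t)$ we have $0<\ell\leq\ell_+\leq2t$, so Proposition~\ref{pr:shape} gives
\[
\frac{\tnh_c(\ell/2)}{\tnh_c(t)}\leq1-\frac{2t}{\sh_c(2t)}\Big(1-\frac{\ell}{2t}\Big)\leq1-(\vartheta+\beta(t))\Big(1-\frac{\ell}{\ell_+}\Big)\leq\cos\alpha .
\]
The middle inequality is strict if $\ell_+<2t$. The first statement now follows from \eqref{eq:sign}.

If $t<\rho_0$, then $(1+\vartheta)(t+\eta(t))<2t$. Hence $\beta(t)<(1-\vartheta)/2$ and $\vartheta+\beta(t)<(1+\vartheta)/2$. If also $ct\leq\xi_\vartheta$, then $\sh_c(2t)/(2t)\leq2/(1+\vartheta)$. So the first statement gives $\Phi_c(t)<t$, which proves \eqref{eq:expl}.
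\end{proof}

Under {\bf h3} the function $f'$ is absolutely continuous on compact subintervals of $[0,R)$. We then write $f''$ for its right derivative, and $s\mapsto sf''(s)$ is positive and strictly increasing on $(0,R)$. Let $\cN^\circ(t)$ be defined like $\cN(t)$ but with strict inequality, and let $\cS^\circ(t):=\{uw:w\in\cN^\circ(t),\ |u-1|\leq\vartheta\}$.

\begin{proposition}\label{pr:mono}
The set $\cS^\circ(t)$ is open and connected, and contains $t$. If {\bf h3} holds and $\rho_c<t<\nu$, then $D_c(t,z)>t$ for some $z\in\cS^\circ(t)$.
\end{proposition}
\begin{proof}
The set $\cN^\circ(t)$ is open and contains $t$. If $t+x\in\cN^\circ(t)$ and $\lambda\in[0,1]$, then, because $\int_0^tdf'<1$,
\[
\int_0^t|\lambda x+s|\,df'(s)\geq\int_0^t|x+s|\,df'(s)-(1-\lambda)|x|>\lambda|x| .
\]
So $\cN^\circ(t)$ is star-shaped, and the first statement follows.

Write $\rho=\rho_c$. Proposition~\ref{pr:basic} provides $\omega$ and $u$ with $\rho\omega\in\cN(\rho)$, $|u-1|\leq\vartheta$ and $D_{c\rho}(1,u\omega)\geq1$. By {\bf h3},
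\[
|\omega-1|\leq\int_0^1|\omega-1+\tau|\,\rho f''(\rho\tau)\,d\tau<\int_0^1|\omega-1+\tau|\,tf''(t\tau)\,d\tau .
\]
Thus $tu\omega\in\cS^\circ(t)$, and $D_c(t,tu\omega)\geq t$ by Lemma~\ref{le:D}(ii). The distance from a point of $\HH_c$ has no local maximum, so neither has $D_c(t,\cdot)$. As $\cS^\circ(t)$ is open, the second statement follows.
\end{proof}

\begin{proposition}\label{pr:thr}
If {\bf h3} holds and $\rho_0<R$, then $\rho_c=\rho_0$ is equivalent to \eqref{eq:thr}.
\end{proposition}
\begin{proof}
Let $t=\rho_0$, so that $t<\nu$ and $\Phi_0(t)=t$. If \eqref{eq:thr} holds, then $\Phi_c(t)\leq t$ by Corollary~\ref{co:free}. Proposition~\ref{pr:mono} then excludes $\rho_c<t$.

Suppose that \eqref{eq:thr} fails. For $a>\beta/2$ and small $\varepsilon>0$ put
\[
w=(t+\eta)(1-a\varepsilon^2)e^{i\beta\varepsilon},\qquad z=\big(1+\vartheta e^{i(1+\vartheta)\varepsilon}\big)w .
\]
Uniformly for $x\in[0,t]$ we have
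\[
|w-x|=t+\eta-x+(t+\eta)\varepsilon^2\Big[\frac{\beta^2x}{2(t+\eta-x)}-a\Big]+O(\varepsilon^4).
\]
By \eqref{eq:mom} and \eqref{eq:beta},
\[
\frac t\eta-\int_0^t\frac{t-s}{\eta+s}\,df'(s)=\frac t\eta(|f'|+I)+I=\frac{|f'|}{\beta}.
\]
Therefore
\begin{equation}\label{eq:s1}
\int_0^t|w-t+s|\,df'(s)-|w-t|=(t+\eta)|f'|\Big(a-\frac\beta2\Big)\varepsilon^2+O(\varepsilon^4)>0 .
\end{equation}
Next, $z=\ell e^{i\alpha}$ with $\ell=2t[1-(a+\vartheta/2)\varepsilon^2]+O(\varepsilon^4)$ and $\alpha=(\vartheta+\beta)\varepsilon+O(\varepsilon^3)$. Hence
\[
\frac{\tnh_c(\ell/2)}{\tnh_c(t)}-\cos\alpha=\Big[\frac{(\vartheta+\beta)^2}{2}-\frac{2t}{\sh_c(2t)}\Big(a+\frac\vartheta2\Big)\Big]\varepsilon^2+O(\varepsilon^4).
\]
Since \eqref{eq:thr} fails, the bracket is positive for $a$ close to $\beta/2$. So we can fix $w$ and $z$ satisfying both \eqref{eq:s1} and $D_c(t,z)>t$. By continuity, $z\in\cS(t')$ and $D_c(t',z)>t'$ for $t'$ slightly smaller than $t$. Thus $\rho_c<\rho_0$.
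\end{proof}

We end with the behaviour of $\rho_c$ for large $c$. Let
\[
F(x,\lambda):=1-\frac{\tanh(x\lambda/2)}{\tanh x}=\frac{\sinh(x-x\lambda/2)}{\sinh x\,\cosh(x\lambda/2)} .
\]
By \eqref{eq:sign}, $D_x(1,\lambda e^{i\alpha})-1$ has the sign of $1-\cos\alpha-F(x,\lambda)$. The second expression for $F$ shows that
\begin{equation}\label{eq:F}
F(x,\lambda)=e^{-(1+o(1))x}\qquad\text{as }x\to\infty,\ \lambda\to1 .
\end{equation}

\begin{proposition}\label{pr:asym}
As $c\to\infty$ we have $\rho_c\to0$ and $\eta_c:=\eta(\rho_c)/\rho_c\to0$. In addition:
\begin{itemize}
\item[(i)] If $\vartheta>0$, then $c\rho_c\to\inf\mathcal A\in(0,\infty)$, where $\mathcal A$ is the set of $x>0$ such that $D_x(1,\omega)>1$ for some $\omega$ with $|\omega-1|\leq\vartheta$.
\item[(ii)] If $\vartheta=0$, then $c\rho_c\to\infty$ and $\eta_c^2=e^{-(1+o(1))c\rho_c}$.
\end{itemize}
\end{proposition}
\begin{proof}
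The point $w_t:=t+i\eta(t)|f'(t)|$ belongs to $\cN(t)$, by \eqref{eq:mom} and $|w_t-t+s|\geq s$. For fixed $t$, Lemma~\ref{le:D}(iii) gives $\Phi_c(t)>t$ when $c$ is large. Hence $\rho_c\to0$ and $\eta_c\to0$. For large $c$, Proposition~\ref{pr:basic} provides $\omega_c$ with
\[
D_{c\rho_c}(1,\omega_c)\geq1,\qquad|\omega_c-1|\leq\vartheta+(1+\vartheta)\eta_c .
\]

(i) The set $\mathcal A$ is nonempty by Lemma~\ref{le:D}(iii). Since $t\in\cN(t)$, each $x\in\mathcal A$ satisfies $\rho_c\leq x/c$ for large $c$. So $\limsup c\rho_c\leq\inf\mathcal A$. Any limit point $(x,\omega)$ of $(c\rho_c,\omega_c)$ satisfies $D_x(1,\omega)\geq1$ and $|\omega-1|\leq\vartheta$. Then $x>0$, because $D_0(1,\omega)<1$. Also $(x,\infty)\subset\mathcal A$ by Lemma~\ref{le:D}(ii), so $x\geq\inf\mathcal A$.

(ii) For large $c$ we have $F(c\rho_c,|\omega_c|)\leq1-\cos\arg\omega_c\leq\eta_c^2$. The function $F$ extends continuously to $x=0$, and $F(\cdot,1)>0$ on $[0,\infty)$. This forces $c\rho_c\to\infty$, and \eqref{eq:F} gives the lower bound for $\eta_c^2$. For the upper bound, let $t\uparrow\rho_c$ in $D_c(t,w_t)<t$. This yields $1-\cos\arg w_{\rho_c}\leq F(c\rho_c,|w_{\rho_c}|/\rho_c)$. The left side is $(1/2+o(1))\eta_c^2$, and \eqref{eq:F} applies again.
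\end{proof}

\subsection{Relationship between the majorant function and the section}

In this subsection the hypotheses of Theorem~\ref{th:main} hold. Fix $p$ with $0<t=d(p_*,p)<\kappa$ and a unit speed minimizing geodesic $\zeta:[0,t]\to\M$ from $p_*$ to $p$. Put $v=-\zeta'(t)$ and
\[
C(s):=\nabla X(p_*)^{-1}P_{\zeta,s,0}\nabla X(\zeta(s))P_{\zeta,0,s}.
\]
Then $C(0)$ is the identity. From \eqref{eq:maj} and \eqref{eq:ftc} we get, for $0\leq s'\leq s\leq t$,
\begin{equation}\label{eq:C}
\|C(s)-C(s')\|\leq f'(s)-f'(s'),\qquad
\nabla X(p_*)^{-1}P_{\zeta,t,0}X(p)=\int_0^tC(s)\zeta'(0)\,ds .
\end{equation}
For vector fields the next lemma is contained in \cite{BF,FS}.

\begin{lemma}\label{le:inv}
If $t<\sigma$, then $X(p)\neq0$. If $t<\nu$, then $\nabla X(p)$ is invertible and
\[
\cond(\nabla X(p))\leq\cond(\nabla X(p_*))\,[2/|f'(t)|-1].
\]
\end{lemma}
\begin{proof}
The integral in \eqref{eq:C} has norm at least $t-\int_0^t(f'(s)+1)\,ds=-f(t)$, which is positive for $t<\sigma$ because $f$ is convex. If $t<\nu$, then $\|C(t)-C(0)\|\leq1-|f'(t)|<1$. So $\|C(t)\|\leq2-|f'(t)|$, and the Neumann series gives $\|C(t)^{-1}\|\leq1/|f'(t)|$.
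\end{proof}

\begin{lemma}\label{le:step}
Let $t<\nu$ and $N=-\nabla X(p)^{-1}X(p)$, and suppose that $\|S-N\|\leq\vartheta\|N\|$. Then $\pi_v(N)\in\cN(t)$ and $\pi_v(S)\in\cS(t)$. If moreover $t<\rho_c$, then
\[
d(p_*,\exp_pS)\leq\Phi_c(t)<t .
\]
\end{lemma}
\begin{proof}
Let $y(s)=P_{\zeta,t,0}N+(t-s)\zeta'(0)$. By \eqref{eq:C}, $C(t)y(t)=-\int_0^tC(s)\zeta'(0)\,ds$. The map $C$ is continuous and of bounded variation, so integration by parts gives
\[
\int_0^tdC(s)\,y(s)=C(t)y(t)-y(0)+\int_0^tC(s)\zeta'(0)\,ds=-y(0).
\]
By the inequality in \eqref{eq:C}, $\|y(0)\|\leq\int_0^t\|y(s)\|\,df'(s)$. For $w=\pi_v(N)$ we have $\|y(s)\|=\|N-(t-s)v\|=|w-t+s|$. Hence $w\in\cN(t)$.

Next, $|\pi_v(S)-w|\leq\|S-N\|\leq\vartheta|w|$, so $\pi_v(S)\in\cS(t)$. If $t<\rho_c$, then $D_c(t,\pi_v(S))\leq\Phi_c(t)<t$, and Lemma~\ref{le:hinge} applies.
\end{proof}

\section{The Newton sequence}\label{sec:seq}

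\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Extend $\Phi_c(t)/t$ by the value $\vartheta$ at $t=0$. By Proposition~\ref{pr:basic} this function is upper semicontinuous and smaller than $1$ on $[0,t_0]$. It attains its maximum there, so $q<1$.

Suppose that $t_k\leq t_0$. If $t_k=0$, then $S_k=0$ and the sequence is constant from then on. Otherwise $\nabla X(p_k)$ is invertible by Lemma~\ref{le:inv}. The test in \eqref{eq:it} says that $\|S_k-N\|\leq\vartheta\|N\|$ for the exact Newton step $N$. Lemma~\ref{le:step} gives $t_{k+1}\leq\Phi_c(t_k)\leq qt_k$. By induction, the sequence is well defined, stays in $B_r(p_*)$ and converges to $p_*$. Inequality \eqref{eq:Phi} completes the proof of \eqref{eq:rate}.

Suppose now that \eqref{eq:res} is used and $t_k\leq t_0$. Lemma~\ref{le:inv} and {\bf h2} give $\theta\cond(\nabla X(p_k))\leq\vartheta$. Hence
\[
\big\|\nabla X(p_k)^{-1}[X(p_k)+\nabla X(p_k)S_k]\big\|\leq\theta\|\nabla X(p_k)^{-1}\|\,\|X(p_k)\|\leq\vartheta\|\nabla X(p_k)^{-1}X(p_k)\| ,
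\]
and the same induction applies. Uniqueness of the zero is in Lemma~\ref{le:inv}, and \eqref{eq:expl} is in Corollary~\ref{co:free}.
\end{proof}

\section{Optimality of the convergence radius}\label{sec:opt}

In this section we assume {\bf h3} and prove Theorem~\ref{th:opt}. Since $sf''(s)$ increases,
\begin{equation}\label{eq:avg}
\frac1{s^2}\int_0^s\tau f''(\tau)\,d\tau\leq f''(s),\qquad0<s<R .
\end{equation}
On a surface with metric $ds^2+a(s)^2d\varphi^2$ in polar coordinates, we identify tangent planes with $\CC$ by $\partial_s\leftrightarrow1$ and $\partial_\varphi/a\leftrightarrow i$. This frame is parallel along rays. On $\HH_c$, where $a=\sh_c$, the step $-z$ from a point with $s=t$ ends at a point with $s=D_c(t,z)$.

\subsection{The Euclidean range}

\begin{proof}[\bf Proof of Theorem~\ref{th:opt}(a)]
The equivalence is Proposition~\ref{pr:thr}. The example is a radial version of the classical one, see \cite{F}. Let $X(x)=-f(\|x\|)x/\|x\|$ on $B_R(0)\subset\RR^n$, with $X(0)=0$. At distance $s$ from the origin, the derivative of $X$ acts as $-f'(s)$ in the radial direction and as $-f(s)/s$ in the orthogonal directions. The derivative of $f(s)/s$ is the left side of \eqref{eq:avg}, so \eqref{eq:maj} holds. For $\|x\|=\rho_0$ the admissible step $-(1+\vartheta)\nabla X(x)^{-1}X(x)$ equals $-2x$. It produces the cycle $x,-x,x,\ldots$
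\end{proof}

\subsection{Sections over the hyperbolic plane}

\begin{proof}[\bf Proof of Theorem~\ref{th:opt}(b)]
The inequality $\rho_c<\nu$ is in Proposition~\ref{pr:basic}. We use polar coordinates $(s,\varphi)$ about $p_*\in\HH_c$, and let $p_0=(t,0)$.

\emph{Choice of the step.} By Proposition~\ref{pr:mono} and $D_c(t,t)=0$, there are $w\in\cN^\circ(t)$ and $u$ with $|u-1|\leq\vartheta$ such that $D_c(t,uw)=t$. Fix this $u$. The map $w\mapsto\exp_{p_0}(-uw)$ is a diffeomorphism from $\CC$ onto $\HH_c$, so the image of $\cN^\circ(t)$ contains an arc of the circle $s=t$. The image of $\RR$ is a geodesic, which meets that circle at most twice. We can therefore choose $w\in\cN^\circ(t)\setminus\RR$ and positive integers $j,m$ with
\begin{equation}\label{eq:rot}
\exp_{p_0}(-uw)=(t,2\pi j/m).
\end{equation}

\emph{Construction of the section.} Since $sf''(s)$ is monotone, $f''$ is almost everywhere a limit of smooth compactly supported functions lying between $0$ and $f''$. The inequality defining $\cN^\circ(t)$ is strict. Scaling one of these functions, we find $\varepsilon\in(0,1)$ and a smooth $\phi$ with compact support in $(0,R)$ such that
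\begin{equation}\label{eq:phi}
0\leq\phi\leq(1-\varepsilon)f'',\qquad\int_0^t|w-t+s|\,\phi(s)\,ds=|w-t| .
\end{equation}
Put
\[
\omega=-\frac{w-t}{|w-t|},\qquad n_1(s)+in_2(s)=\frac{w-t+s}{|w-t+s|}.
\]
Let $g,h$ be the real functions that vanish near $0$ and satisfy $g''=n_1\phi$ and $h'=n_2\phi$. Set $G(s)=\sh_c(s)[h(s)-ig(s)/s]$. Let $b(\varphi)$ be a smooth real function of period $2\pi/m$ with
\[
b(0)=0,\qquad b'(0)=1,\qquad-\varepsilon/2\leq b'\leq1 .
\]
We can make $\sup|b|$ as small as we wish, by taking for $b'$ a narrow bump minus its mean value.

Let $E=\HH_c\times\CC$ with the metric connection $\nabla=d+i(\sh_c(s)/s-1)\,d\varphi$. It is smooth at $p_*$, because $s^2d\varphi$ is smooth and $(\sh_c(s)/s-1)/s^2$ is a smooth function of $s^2$. Define
\[
X(s,\varphi)=e^{i\varphi}\big[s+\omega\big(g(s)+b(\varphi)G(s)\big)\big].
\]
Near $p_*$ this is the normal coordinate $se^{i\varphi}$. So $X$ is smooth, $X(p_*)=0$, and $\nabla X(p_*)$ is an isometry.

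\emph{The majorant condition.} The frame $(e^{i\varphi},ie^{i\varphi})$ of $E$ is parallel along rays. For a complex function $Y$, the covariant derivative of $e^{i\varphi}Y$ in the direction $\partial_\varphi/\sh_c(s)$ is $e^{i\varphi}[Y_\varphi/\sh_c(s)+iY/s]$. In our frames, the real linear map $C(s)$ along the ray of angle $\varphi$ is thus given by
\[
C(s)1=1+\omega(g'+bG'),\qquad C(s)i=i+\omega\big[b'h+(1-b')ig/s+ibG/s\big].
\]
Differentiating in $s$, we find for real $x,y$ that
\begin{equation}\label{eq:Cp}
C'(s)(x+iy)=\omega\Big[b'\phi\,(n_1x+n_2y)+(1-b')\big(g''x+i(g/s)'y\big)+b\big(G''x+i(G/s)'y\big)\Big].
\end{equation}
We have $|g''|\leq(1-\varepsilon)f''$. Since $(g/s)'=s^{-2}\int_0^s\tau g''(\tau)\,d\tau$, inequality \eqref{eq:avg} gives the same bound for $|(g/s)'|$. Also $|b'|+|1-b'|\leq1+\varepsilon$. Therefore
\[
\|C'(s)\|\leq(1-\varepsilon^2)f''(s)+\sup|b|\,\big(|G''(s)|+|(G/s)'|\big).
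\]
The function $G$ vanishes on some interval $[0,s_1]$ with $0<s_1<\kappa$, and $f''$ has a positive lower bound on $[s_1,\kappa]$. If $\sup|b|$ is small, it follows that $\|C'\|\leq f''$ on $(0,\kappa)$ along every ray. Integration gives \eqref{eq:maj}.

\emph{The sequence.} On the rays with $\varphi\in(2\pi/m)\mathbb Z$ we have $b=0$ and $b'=1$. There \eqref{eq:Cp} and \eqref{eq:phi} give
\[
\int_0^tC'(s)(w-t+s)\,ds=\omega|w-t|=-(w-t).
\]
Integrating by parts, we get $C(t)w=\int_0^tC(s)1\,ds$. By \eqref{eq:C}, the exact Newton step at $(t,\varphi)$ is $-w$, so the step $-uw$ is admissible. By \eqref{eq:rot} it leads to $(t,\varphi+2\pi j/m)$, which lies on another such ray. Hence the method fails at distance $t$.
\end{proof}

\subsection{Vector fields in dimension four}

For vector fields the connection is determined by the metric, so it cannot be chosen as above. Instead we deform the Euclidean metric of $\CC^2$, keeping the Hopf field a Killing field. One direction orthogonal to the Hopf circles is stretched, and the other is shrunk by the same factor.

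\begin{lemma}\label{le:four}
Let $\bar c>0$. Let $Q:[0,\infty)\to[0,\bar c^{\,2}]$ and $\epsilon:[0,\infty)\to[0,1]$ be smooth and vanish near $0$, with $Q$ nondecreasing. Let $a''=Qa$, $a(0)=0$, $a'(0)=1$, and put $\Lambda(s)=|\epsilon'(s)|+\epsilon(s)/s$. There is a complete metric on $\CC^2$, Euclidean near $p_*=0$ and with $r_{p_*}=\infty$, such that the following hold for $X(z)=iz$ and $s=d(p_*,\cdot)$.
\begin{itemize}
\item[(i)] Along each unit speed ray from $p_*$, the covariant derivative of $\nabla X$ has norm at most $4\Lambda(s)$.
\item[(ii)] The radial curvatures at distance $s$ are at least $-\bar c^{\,2}-(8/s+4\bar c)\Lambda(s)$.
\item[(iii)] There is a complete totally geodesic surface $\Sigma$ through $p_*$, with metric $ds^2+a(s)^2d\varphi^2$, on which the exact Newton step is tangent to $\Sigma$ and equals $-s(1-i\epsilon(s))$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\psi(s)=\ln(a(s)/s)$. Since $Q$ is nondecreasing, Sturm comparison on $[0,s]$ and the inequality $\coth y\leq1+1/y$ give $1/s\leq a'(s)/a(s)\leq1/s+\sqrt{Q(s)}$. Thus
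\begin{equation}\label{eq:psi}
0\leq\psi'\leq\sqrt Q,\qquad\psi''+2\psi'/s=Q-\psi'^2 .
\end{equation}

\emph{The metric.} Where $z_1z_2\neq0$ write
\[
(z_1,z_2)=\big(s\cos\chi\,e^{i(\tau+\varphi)},\ s\sin\chi\,e^{i(\tau-\varphi)}\big),\qquad0<\chi<\pi/2,
\]
so that $X=\partial_\tau$. Choose a smooth function $\lambda(\chi)$ with values in $[0,1]$ that is symmetric about $\pi/4$, equals $1$ there, and vanishes near $0$ and $\pi/2$. Let $\Theta(s,\chi)$ vanish near $s=0$ and satisfy $\partial_s\Theta=2\lambda\epsilon e^{-\lambda\psi}/s$. We declare the following coframe orthonormal:
\[
\varpi_0=ds,\quad\varpi_1=se^{\lambda\psi}\sin2\chi\,d\varphi,\quad\varpi_2=se^{-\lambda\psi}d\chi,\quad\varpi_3=s(d\tau+\cos2\chi\,d\varphi+\Theta\,d\chi).
\]
Where $\lambda\psi=\Theta=0$ this is the Euclidean metric. That is the case near the origin and near $\{z_1z_2=0\}$, so the metric extends smoothly to $\CC^2$. It has the form $ds^2+g_s$, with $g_s$ a metric on the $3$-sphere. Hence the Euclidean rays are minimizing geodesics, the metric is complete, and $r_{p_*}=\infty$. Items (i) and (ii) are trivial where the metric is Euclidean, so we may work where $z_1z_2\neq0$.

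The dual frame is
\[
e_0=\partial_s,\quad e_1=\frac{\partial_\varphi-\cos2\chi\,\partial_\tau}{se^{\lambda\psi}\sin2\chi},\quad
e_2=\frac{\partial_\chi-\Theta\,\partial_\tau}{se^{-\lambda\psi}},\quad e_3=\frac{\partial_\tau}{s},
\]
and
\[
[e_0,e_1]=-\Big(\frac1s+\lambda\psi'\Big)e_1,\qquad
[e_0,e_2]=-\Big(\frac1s-\lambda\psi'\Big)e_2-\frac{2\lambda\epsilon}{s}e_3,\qquad
[e_0,e_3]=-\frac1se_3 .
\]
Define $We_j=\nabla_{e_0}e_j$ and $He_j=\nabla_{e_j}e_0$. Then $W$ is skew-symmetric, $H$ is the symmetric Hessian of $s$, and $(W-H)e_j=[e_0,e_j]$. It follows that
\[
We_0=We_1=0,\qquad We_2=-\frac{\lambda\epsilon}{s}e_3,\qquad We_3=\frac{\lambda\epsilon}{s}e_2 .
\]
It also follows that $H=H_0+H_1$, where $H_0=\operatorname{diag}(0,\ 1/s+\lambda\psi',\ 1/s-\lambda\psi',\ 1/s)$ and the only nonzero entries of $H_1$ are $(H_1)_{23}=(H_1)_{32}=\lambda\epsilon/s$.

\emph{Item (i).} The metric does not depend on $\tau$, so $X=se_3$ is a Killing field. With $B=\nabla X$ we thus have $\langle BU,V\rangle=\frac12d(s\varpi_3)(U,V)$. Now
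\[
\tfrac12d(s\varpi_3)=\varpi_0\wedge\varpi_3+\varpi_1\wedge\varpi_2+\lambda\epsilon\,\varpi_0\wedge\varpi_2 ,
\]
and therefore
\begin{equation}\label{eq:B}
Be_0=e_3+\lambda\epsilon e_2,\qquad Be_1=e_2,\qquad Be_2=-e_1-\lambda\epsilon e_0,\qquad Be_3=-e_0 .
\end{equation}
In this frame $\nabla_{e_0}B=\partial_sB+[W,B]$. As $\|B\|\leq2$, its norm is at most $|\epsilon'|+4\epsilon/s\leq4\Lambda$.

\emph{Item (ii).} By the Riccati equation, the radial curvature operator is $-(\partial_sH+[W,H]+H^2)$. By \eqref{eq:psi}, the diagonal matrix $\partial_sH_0+H_0^2$ has entries $\mu(Q-\psi'^2)+\mu^2\psi'^2$ with $\mu\in\{0,\lambda,-\lambda\}$. These are at most $Q\leq\bar c^{\,2}$. The remaining terms are
\[
\partial_sH_1+[W,H]+H_0H_1+H_1H_0+H_1^2 .
\]
We have $\|\partial_sH_1\|\leq\Lambda/s$, $\|W\|=\|H_1\|\leq\min\{\Lambda,1/s\}$ and $\|H_0\|\leq1/s+\bar c$. So their sum has norm at most $(8/s+4\bar c)\Lambda$.

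\emph{Item (iii).} The map $(z_1,z_2)\mapsto(\bar z_2,\bar z_1)$ sends $(s,\chi,\tau,\varphi)$ to $(s,\pi/2-\chi,-\tau,\varphi)$. It preserves $\varpi_0,\varpi_1$ and changes the sign of $\varpi_2,\varpi_3$, so it is an isometry. Its fixed set $\Sigma=\{z_2=\bar z_1\}$ is therefore totally geodesic. This plane is given by $\chi=\pi/4$, $\tau=0$. It has the stated metric and the tangent frame $e_0,e_1$. On $\Sigma$ we have $\lambda=1$, and \eqref{eq:B} gives $B^{-1}X=s(e_0-\epsilon e_1)$.
\end{proof}

\begin{lemma}\label{le:circle}
Let $\bar c,t>0$ and $\omega\notin\RR$ satisfy $D_{\bar ct}(1,\omega)>1$. Then there are a function $Q$ as in Lemma~\ref{le:four} and a number $\lambda_0\in(0,1)$ such that, on $\Sigma$, the step $-t(1+\lambda_0(\omega-1))$ takes every point of the circle $s=t$ to a point of that circle.
\end{lemma}
\begin{proof}
Take $Q=\bar c^{\,2}$ on $[s_1,\infty)$. As $s_1\to0$, the function $a$ tends to $\sh_{\bar c}$ in $C^2$ on compact subsets of $(0,\infty)$. In $\HH_{\bar c}$, the geodesic segment starting at $s=t$ with velocity $-t\omega$ misses the origin and ends at a point with $s>t$. By continuous dependence, the same is true on $\Sigma$ for small $s_1$. The step $-t$ ends at the origin. The intermediate value theorem and rotational symmetry complete the proof.
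\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:opt}(c)]
Proposition~\ref{pr:asym} gives $\rho_c\to0$. We may assume that $\delta<1$, and that $c$ is so large that $3\rho_c<\nu$ and $|f'(\rho_c)|\geq1/2$. We use Lemma~\ref{le:four}, in which $\nabla X(p_*)$ is an isometry. By item (i) of that lemma, \eqref{eq:maj} holds with $\kappa=R$ provided that $4\Lambda\leq f''$ on $(0,R)$. Note that the metric of $\Sigma$ does not depend on $\epsilon$.

\emph{The case $\vartheta>0$.} Choose $x\in\mathcal A$ with $x<(1+\delta)\inf\mathcal A$, and $\omega$ with $|\omega-1|\leq\vartheta$ and $D_x(1,\omega)>1$. Then $\omega\notin\RR$, since otherwise $D_x(1,\omega)=|\omega-1|<1$. Take $\bar c=c$, $t=x/c$ and $\epsilon\equiv0$, and take $Q,\lambda_0$ from Lemma~\ref{le:circle}. Then $\Lambda=0$, so \eqref{eq:maj} and the curvature bound hold. On the circle $s=t$ of $\Sigma$ the exact step is $-t$, so the step of Lemma~\ref{le:circle} is admissible. Hence the method fails at distance $t$. By Proposition~\ref{pr:asym}(i), $t<(1+\delta)\rho_c$ for large $c$.

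\emph{The case $\vartheta=0$.} Fix a smooth $j:\RR\to[0,1]$ with support in $(1,3)$ and $j(1+\delta)=1$, and let $J=\sup(|j'|+j)$. Put
\[
x=c\rho_c,\qquad t=(1+\delta)\rho_c,\qquad\bar c=\frac{1+\delta/2}{1+\delta}\,c,\qquad\epsilon_0=\frac{\eta_c}{24J},\qquad\omega=1-i\epsilon_0 .
\]
By Proposition~\ref{pr:asym}(ii) and \eqref{eq:F}, as $c\to\infty$ we have $x\to\infty$ and
\[
1-\cos\arg\omega=e^{-(1+o(1))x},\qquad F(\bar ct,|\omega|)=e^{-(1+\delta/2+o(1))x}.
\]
Thus $D_{\bar ct}(1,\omega)>1$ for large $c$. Take $Q,\lambda_0$ from Lemma~\ref{le:circle}, and let $\epsilon(s)=\lambda_0\epsilon_0\,j(s/\rho_c)$. By Lemma~\ref{le:four}(iii), the exact Newton step on the circle $s=t$ of $\Sigma$ is $-t(1+\lambda_0(\omega-1))$. So Newton's method never leaves this circle.

It remains to check the hypotheses. The function $\Lambda$ vanishes outside $[\rho_c,3\rho_c]$ and is at most $\eta_c/(24\rho_c)$ on this interval. For $s$ in the interval, \eqref{eq:mom} and {\bf h3} give
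\[
\eta_c=\frac{1}{\rho_c|f'(\rho_c)|}\int_0^{\rho_c}\tau f''(\tau)\,d\tau\leq2sf''(s)\leq6\rho_cf''(s).
\]
Hence $4\Lambda\leq f''$. Finally, $(8/s+4\bar c)\Lambda(s)\leq c^2\eta_c(x^{-2}+x^{-1})=o(c^2)$, while $\bar c/c$ is a constant smaller than $1$. By Lemma~\ref{le:four}(ii), the radial curvature is at least $-c^2$ for large $c$.
\end{proof}

\section{Special cases}\label{sec:spec}

We now apply our theorems to the two classes considered in \cite{BF}. In both statements $X$ is a $C^1$ section on $B_\kappa(p_*)$ with $X(p_*)=0$ and $\nabla X(p_*)$ invertible, and the radial curvature is at least $-c^2$ on this ball.

\subsection{Convergence result under a H\"older-like condition}

\begin{theorem}\label{th:hol}
Let $L>0$ and $0<\mu\leq1$, and suppose that the left side of \eqref{eq:maj} is at most $L(1-\tau^\mu)d(p_*,p)^\mu$. Then the conclusions of Theorem~\ref{th:main} hold with
\[
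\rho_0=\Big[\frac{(\mu+1)(1-\vartheta)}{L(2\mu+1-\vartheta)}\Big]^{1/\mu},\qquad
\frac{\eta(t)}{t}=\frac{\mu Lt^\mu}{(\mu+1)(1-Lt^\mu)} .
\]
If $\vartheta=0$, then $\rho_c\sim2\mu(\ln c)/c$ as $c\to\infty$. If $\mu=1$ and $y=(1-\vartheta)/(1+\vartheta)$, then $\rho_c=\rho_0$ if and only if
\[
\Big[\vartheta+\frac{y}{1+2y(1+y)\big(1-y\ln(1+1/y)\big)}\Big]\sh_c(2\rho_0)\leq2\rho_0 .
\]
\end{theorem}
\begin{proof}
The function $f(t)=Lt^{\mu+1}/(\mu+1)-t$ on $[0,\infty)$ satisfies {\bf h1}, {\bf h2}, {\bf h3} and \eqref{eq:maj}. The formula for $\eta$ is immediate, and $\rho_0$ solves $\eta(t)/t=(1-\vartheta)/(1+\vartheta)$.

For $\vartheta=0$, Proposition~\ref{pr:asym}(ii) shows that $x=c\rho_c$ tends to infinity and $x\sim2\mu\ln(c/x)$. Hence $x\sim2\mu\ln c$.

For $\mu=1$ and $t=\rho_0$ we have $\eta=yt$, $Lt=2y|f'(t)|$ and $I=Lt(1-y\ln(1+1/y))$. Insert these values in \eqref{eq:beta} and apply Theorem~\ref{th:opt}(a).
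\end{proof}

\begin{remark}
For the exact method with $\mu=1$, the classical radius $2/(3L)$ is valid for all sections if and only if
\[
\frac{\sinh(4c/(3L))}{4c/(3L)}\leq5-4\ln2 ,
\]
that is, if and only if $c\leq c_*$, where $c_*\approx1.772\,L$. In particular it is valid for vector fields on every complete manifold with sectional curvature at least $-3L^2$, whatever the injectivity radius.
\end{remark}

\subsection{Convergence result under a Smale-type condition}

The hypothesis of the next theorem is the inequality that \cite[Corollary 17]{BF} derives from Smale's condition for analytic vector fields. We do not assume analyticity.

\begin{theorem}
Let $\gamma>0$ and $\kappa\leq1/\gamma$, and suppose that the left side of \eqref{eq:maj} is at most $(1-\gamma d(p_*,p))^{-2}-(1-\tau\gamma d(p_*,p))^{-2}$. Then the conclusions of Theorem~\ref{th:main} hold with
\[
\rho_0=\frac{5-3\vartheta-\sqrt{17-14\vartheta+\vartheta^2}}{4\gamma(1-\vartheta)},\qquad
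\frac{\eta(t)}{t}=\frac{\gamma t}{2(1-\gamma t)^2-1}.
\]
In particular, the method converges whenever $d(p_*,p_0)<\min\{\kappa,\rho_0,\xi_\vartheta/c\}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} with $f(t)=t/(1-\gamma t)-2t$ on $[0,1/\gamma)$. With $x=\gamma t$, the equation $\Phi_0(t)=t$ becomes $2(1-\vartheta)x^2-(5-3\vartheta)x+1-\vartheta=0$. Its smaller root is $\gamma\rho_0$.
\end{proof}

\section{Final remarks}\label{sec:fin}

Under the majorant condition \eqref{eq:maj}, a lower bound on the injectivity radius is not needed for a uniform convergence ball, by Theorem~\ref{th:main}. Nor is it sufficient, by Theorem~\ref{th:opt}(c). A lower bound on the radial curvature is sufficient, and under {\bf h3} the exact radius it guarantees for sections and the test \eqref{eq:it} is $\rho_c$.

Two questions about vector fields remain open. We do not know whether $\rho_c$ is exactly optimal for them at each finite $c$ beyond the threshold \eqref{eq:thr}. Also, the metrics of Lemma~\ref{le:four} are controlled only in their radial curvature, so a lower bound on all sectional curvatures might guarantee a larger radius for vector fields. By Theorem~\ref{th:opt}(b), it does not do so for sections.

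\end{document}
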